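# PIECEWISE LINEAR EQUATIONS ON A FIXED POLYHEDRON AND DIOPHANTINE COUNTING

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

We shall classify, up to polynomial-time equivalence, the problems of solving $n\ge 3$ piecewise linear equations on a fixed compact polyhedron when fixed boundary values force a solution to exist. The equations are specified by a circuit on an exponentially fine grid.

Eaves and Scarf [7] traced the fixed point and complementary pivot algorithms to one argument: a certain set consists of paths and loops, and the indices at the ends of the paths cancel. Papadimitriou [18] made oriented path following into the complexity class PPAD, and counting modulo a prime into the classes PPA-$p$, where PPA-2 is called PPA. Particular topological theorems have since been proved complete for these classes (Chen and Deng [6], Aisenberg, Bonet and Buss [1], Goldberg and Hollender [12], Filos-Ratsikas et al. [10]). But boundary values can force a solution for many other reasons. Any nonzero element of a homotopy group of a sphere will do (Franek and Krčál [11], Musin [17]). How far does the argument of Eaves and Scarf reach, and what lies beyond it?

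The answer is arithmetical. To each such boundary condition we attach a Diophantine system with no integer solution. We prove that solving the piecewise linear equations is equivalent to finding the mistake in an alleged solution of this system. In the alleged solution the unknowns are exponentially large signed sets, and each equation is supported by a family of paths and loops (Theorem 3.2). The index theorem of [7] corresponds to the equation $1=0$. Every other unsolvable Diophantine system occurs as well, already for three equations on a four-dimensional polyhedron (Theorem 7.3).

We deduce topological criteria for membership in PPAD and in each PPA-$p$. They are sufficient, and they are necessary for black-box reductions (Theorem 7.2). In the black-box setting one simple system on a four-manifold belongs to PPA-$p$ exactly when $p\not\equiv1\pmod 4$, and another belongs to none of these classes.

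Čadek et al. [4] encoded Diophantine equations in extension problems to show that the *existence* of an extension is undecidable, and we use their complexes in Theorem 7.3. The closest work in topology is Podkorytov's theorem [19] on homotopy invariants of finite degree. We use it in Section 6, and the induction of Section 5 resembles its proof. Other sources are Sullivan's separation of a space into rational and $p$-adic parts [21], Ekedahl's use of integer-valued polynomials in homotopy theory [8], and a lower bound of Beame and Riis [3].

The polyhedron, the boundary values and $n$ are fixed throughout, and the exponents in our reductions depend on them. We do not treat $n\le2$, or a dimension which grows with the input. Our negative results concern black-box reductions only, since unconditional ones would separate P from NP.

## 2. Boundary Conditions and Counting Problems

A *cubical polyhedron* is a finite union of faces of unit cubes of the integer lattice in some $\mathbb R^d$. Every compact polyhedral pair is piecewise linearly homeomorphic to a cubical pair. We write $K_M(X)$ for the Freudenthal triangulation of $X$ with mesh $1/M$. Its simplices are the chains, in the coordinatewise order, of vertices of a grid cube contained in $X$.

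**2.1. [Definition]** A *boundary condition* consists of cubical polyhedra $A\subset X$ and a map $g:A\to\mathbb R^n\setminus\{0\}$ which is rational and linear on each simplex of $K_1(A)$. It is *forcing* if every continuous extension of $g$ to $X$ has a zero.

An instance of $\mathrm{Zero}(X,A,g)$ is an integer $M$, in binary, and a Boolean circuit assigning a rational vector to each vertex of $K_M(X)$ outside $A$. Together with $g$ these values define a piecewise linear map $F:X\to\mathbb R^n$. An answer is a point at which $F=0$.

By dilating $X$ we may give $g$ any desired homotopy class.

A few informal remarks will indicate why arithmetic enters. Suppose that $F$ had no zero. The points at which $F$ has a given direction would form a cycle of codimension $n-1$. Its class is described by intersection numbers, which are signed counts of simplices. Two different directions give disjoint cycles, so the class has no self-intersection, and the counts satisfy quadratic equations. If these equations have no integer solution, the reasoning must fail somewhere, and it can fail only at a zero of $F$.

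A *signed set* is a finite set with a function $\varepsilon$ into $\{-1,0,1\}$, and its *size* is the sum of the signs. Signed sets are added by disjoint union, multiplied by Cartesian product, and negated by reversing signs. They can therefore be substituted into an integer polynomial. The *excess* of a vertex in a directed multigraph is its outdegree minus its indegree.

**2.2. [Definition]** Let $E$ be a fixed finite system of integer polynomial equations $P_j(x)=0$. An instance of $\mathrm{Count}(E)$ gives, by circuits,

1. a signed set of binary strings for each unknown $x_i$, and
2. for each $j$, the adjacency lists of a directed multigraph whose vertices are the points of $P_j(x)$ and further points of sign zero.

An edge is present when both ends list it. An answer is a vertex whose excess differs from its sign.

The excesses in a graph sum to zero. If $E$ has no integer solution, every instance therefore has an answer.

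Reductions are polynomial-time and many-one. By pairing incoming with outgoing edges at each vertex, we may decompose any of these graphs into paths and loops. It follows that $\mathrm{Count}(1=0)$ is the usual complete problem for PPAD. Similarly $\mathrm{Count}(px=1)$ is complete for PPA-$p$. Merging the $p$ copies of each point of $x$ turns it into the standard problem of finding a second vertex whose excess is not divisible by $p$, and splitting vertices gives the converse [13, 14].

In a *black-box reduction* the circuits are replaced by oracles with arguments and values of length $w$. The new instance has length parameter polynomial in $w$. Each of its values, and the translation of each answer, must be obtained with polynomially many queries, but computation is unrestricted. The reductions of Theorem 3.2 are both polynomial-time and black-box.

## 3. The Main Theorem

Put $k=n-1\ge2$. Let $S$ be the unit sphere in $\mathbb R^n$ and $u$ the generator of $H^k(S)$. Cohomology has integer coefficients unless others are shown. Let $Y$ be obtained by attaching $X$ to $S$ along $g/|g|$. The boundary condition is forcing exactly when $S$ is not a retract of $Y$.

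Choose generators $z_1,\dots,z_N$ of $H^k(Y)$, and classes $\eta_j$ forming a basis of $H^{2k}(Y)$ modulo torsion. For $\xi=\sum x_iz_i$, define a linear form $\Lambda$ and quadratic forms $Q_j$ by
$$\xi|_S=\Lambda(x)\,u,\qquad \xi^2=\sum_j Q_j(x)\,\eta_j\quad\text{modulo torsion}.$$

For a prime power $q$, let $S_q$ be $S$ with an $n$-cell attached by a map of degree $q$. The reduction of $u$ extends uniquely to a class $u_q\in H^k(S_q;\mathbb Z/q)$, and $u_q^2=0$ for reasons of dimension. Call $x$ *$q$-admissible* if $\sum x_iz_i$ is, modulo $q$, the pullback of $u_q$ by some map $Y\to S_q$. This depends only on $x$ modulo $q$, and $0$ is admissible.

We shall use a consequence of Mahler's theorem [15]. A function $\mathbb Z^N\to\mathbb Z/p^j$ whose period in each variable is a power of $p$ is the reduction of an integer-valued polynomial with rational coefficients.

**3.1. [Definition]** Given $m\ge1$, choose an integer-valued polynomial map $\tau$ such that, for each maximal prime power $q$ dividing $m$, we have $\tau(x)\equiv x \pmod q$ when $x$ is $q$-admissible and $\tau(x)\equiv0\pmod q$ otherwise. The system $E_m$, in the unknown vectors $x$ and $y$, is
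$$\Lambda(x)=1,\qquad Q_j(x)=0\ \text{ for all }j,\qquad x=\tau(x)+my,$$
with denominators cleared.

The last equation says that $x$ is admissible for each of these $q$.

**3.2. [Theorem]** Let $(X,A,g)$ be a fixed boundary condition with $n\ge3$. There is an integer $m_0$ such that the following holds for every positive multiple $m$ of $m_0$. The condition is forcing if and only if $E_m$ has no integer solution, and in that case each of $\mathrm{Zero}(X,A,g)$ and $\mathrm{Count}(E_m)$ reduces to the other.

The proof occupies the next three sections. We begin by replacing $X$ with $Y$.

Let $\Pi$ be a search problem. Our constructions depend on an instance of $\Pi$. *Efficient* means computable in time polynomial in its length, and *bounded* means bounded independently of it. An object *yields an answer* if an answer to the instance can be computed from it efficiently.

Call a map $\Phi:X\to\mathbb R^n$ *effective* if it can be evaluated in polynomial time at rational points, has Lipschitz constant $2^{\mathrm{poly}}$, and every rational point with $|\Phi|\le2^{-\mathrm{poly}}$ yields an answer, for suitable polynomials. Then $\Pi$ reduces to $\mathrm{Zero}(X,A,g)$ exactly when there is an effective extension of $g$. In one direction we interpolate $\Phi$ on a fine grid. In the other we observe that an instance $F$ has norm at least $2^{-\mathrm{poly}}$ on any simplex which contains no zero.

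An effective homotopy of the boundary values can be absorbed into an effective map. We simply compose with a fixed rational piecewise linear map $X\to (X\times0)\cup(A\times[0,1])$ which sends $a\in A$ to $(a,1)$.

**3.3. [Lemma]** It suffices to prove Theorem 3.2 when $A$ is a $k$-sphere and $g$ is a homotopy equivalence into $\mathbb R^n\setminus\{0\}$.

Attach to $X$ the simplicial mapping cylinder of a simplicial approximation to $g/|g|$, and realize the result as a cubical pair $(Y',S')$. It is homotopy equivalent to $(Y,S)$, and so has the same systems $E_m$. The map $g$ extends over the cylinder without zeros, ending in a homotopy equivalence $\iota$ on $S'$. Thus an effective extension of $g$ gives one of $\iota$. Conversely, homotopy extension provides a fixed piecewise linear map $(X,A)\to(Y',S')$ whose restriction to $A$, followed by $\iota$, is homotopic to $g$. Composing with it turns an effective extension of $\iota$ into one of $g$. This proves the lemma.

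Until Section 7 we write $(Y,S,\iota)$ for this boundary condition, and $K_M$ for $K_M(Y)$.

## 4. The Ring of Counts

We cannot compute the size of an exponentially large signed set. We can nevertheless do algebra with such sizes, provided that each identity is supported by paths and loops.

Fix a search problem $\Pi$. An *index set* is a set of strings of polynomial length with an efficient membership test. A *count over* an index set $J$ is an index set with efficient maps to $J$ and to $\{-1,0,1\}$. It is a family of signed sets indexed by $J$, and we add and multiply fiber by fiber.

**4.1. [Definition]** A count is *null* if, after points of sign zero are adjoined, it carries a directed multigraph such that the adjacency lists are efficient, the edges stay within fibers, and every vertex whose excess differs from its sign yields an answer. We write $R(J)$ for the counts over $J$, two being identified if their difference is null. When $J$ is a point we write $R$.

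A sign-preserving bijection which is efficient in both directions makes a difference null. The identification is transitive: given graphs for $a-b$ and $b-c$, merge the two copies of each point of $b$. Sums of null counts are null. So is the product of a null count with any count $b$, as we see by taking a suitably oriented copy of the graph for each point of $b$ with nonzero sign. Thus $R(J)$ is a commutative ring. The following rules are equally direct.

1. An efficient map $J'\to J$ gives a ring homomorphism $R(J)\to R(J')$ by substitution, and an additive map $R(J')\to R(J)$ by summation over fibers. Sums may be interchanged and common factors extracted.
2. An efficient integer function on $J$ of polynomial magnitude defines an element of $R(J)$. A count whose fibers can be listed efficiently is equal to the function giving their sizes.
3. Points which yield answers may be added or deleted freely.

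A comparison of Definitions 2.2 and 4.1 gives the following.

**4.2. [Lemma]** $\Pi$ reduces to $\mathrm{Count}(E)$ if and only if $E$ has a solution in $R$. In particular $\Pi$ is in PPAD if and only if $R=0$, and in PPA-$p$ if and only if $p$ is a unit of $R$.

The next lemma allows us to divide. It extends the result of Goldberg and Hollender [12] that a fixed number of known sources can be replaced by one.

**4.3. [Lemma]** $R(J)$ has no additive torsion, and $a^p-a\in pR(J)$ for every $a$ and every prime $p$.

Let $\theta(a)$ consist of the lexicographically first member of each rotation orbit of nonconstant $p$-tuples in $a^p$. When $p=2$, add a positive point for each negative point of $a$. Then
$$a^p=a+p\,\theta(a),\qquad \theta(a+b)=\theta(a)+\theta(b)+\sum_{0<i<p}\frac1p\binom pi a^ib^{p-i}\tag{1}$$
in $R(J)$. The first identity is the second assertion of the lemma.

We claim that $\theta(a)=0$ when $a$ is null. Number the edges of its graph by distinct integers less than $L$, using their binary names. Let $a_t$ have at each vertex as many points, with the appropriate sign, as the excess of that vertex in the edges numbered $t$ or more.

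The counts $a_t$ and $a_{t+1}$ agree except at the two ends of at most one edge. The exceptional parts can be listed and have equal sizes. By (1) and rule 2, $\theta(a_t)=\theta(a_{t+1})$ in $R(J\times\{0,\dots,L-1\})$. Summing over $t$ gives $\theta(a_0)=\theta(a_L)=0$. Since $a$ and $a_0$ differ only in points which yield answers, the claim follows from (1) and rule 3.

Now suppose that $pa$ is null. Repeated use of (1) gives
$$0=\theta(pa)=p\,\theta(a)+(p^{p-1}-1)a^p=p^{p-1}a^p-a=-a .$$
There is therefore no $p$-torsion, and the lemma is proved.

Rings with these two properties are called binomial rings [9]. We need the following standard facts about them, in which $\mathbb Z_p$ denotes the $p$-adic integers.

**4.4. [Lemma]** An element of $R(J)$ is divisible by $p^j$ if and only if its image under every homomorphism $R(J)\to\mathbb Z_p$ is divisible by $p^j$. Integer-valued polynomials can be evaluated in $R(J)$, compatibly with substitution and with these homomorphisms.

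Localize at a maximal ideal containing $p$. Modulo $p$ the result is a local ring satisfying $a^p=a$, which must be $\mathbb F_p$. As there is no torsion, its quotient by $p^j$ is $\mathbb Z/p^j$ for every $j$, and we obtain a homomorphism to $\mathbb Z_p$. Membership in an ideal can be tested locally, which proves the first statement. If $P/D$ is integer-valued, with $P$ an integer polynomial, the first statement shows that every value of $P$ in $R(J)$ is divisible by $D$. The quotient is unique, and this proves the second.

## 5. From Equations to Counts

We shall describe maps by cochains. A *tower* is a finite list of unknown normalized cochains $c_1,c_2,\dots$, each with a degree and a coefficient group, together with equations
$$\delta c_j=\kappa_j(c_1,\dots,c_{j-1}).$$
The solutions of the first $j$ equations on the standard simplices form a simplicial set $T_j$, and $\kappa_j$ is required to be a normalized cocycle on $T_{j-1}$.

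This is the usual model for a sequence of principal fibrations with Eilenberg–MacLane fibers [16]. Each $T_j\to T_{j-1}$ is a Kan fibration. The solutions on an ordered simplicial complex are exactly its simplicial maps into the tower. The value of $\kappa_j$ on a simplex depends only on the values of the earlier unknowns on its faces.

In this section $\Pi=\mathrm{Zero}(Y,S,\iota)$, and we solve $E_m$ in $R$ for an arbitrary $m$. An instance provides cochains on a fine grid. The following complex lets us transfer them to the fixed grid $K_1$.

**5.1. [Lemma]** For $M\ge2$ there is an ordered simplicial complex $W$ on the vertices of $K_M$ which contains both $K_M$ and $K_1$. It has a subcomplex $W_S$ containing $K_M(S)$ and $K_1(S)$, each simplex of which has its vertices in one unit cube of $S$. Each vertex of $W$ lies in boundedly many simplices, which can be listed efficiently. The chain complex of the pair $(W,K_M\cup W_S)$ has a contraction $h$ with bounded, efficiently computable entries.

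Consider first a unit interval with grid points $v_0<\dots<v_M$. Draw the chords $v_0v_M,\ v_1v_M,\ v_1v_{M-1},\dots$, shortening alternately at the two ends, and fill in the triangles between successive chords. We obtain a disc in which each vertex meets at most four edges.

Let $\rho$ fix the chains of the subdivided interval, send each chord to the sum of the short edges beneath it, and send triangles to zero. Let $s$ send each chord to minus the sum of the triangles beneath it, and vanish otherwise. Then $\partial s+s\partial=1-\rho$.

For each cube of $Y$ replace every interval factor by this disc, and triangulate the product in the usual ordered way. The union is $W$, and the part over $S$ is $W_S$. On the cellular chains of the products, with the usual signs,
$$s'=\sum_i\rho^{\otimes(i-1)}\otimes s\otimes1^{\otimes(d-i)}\quad\text{satisfies}\quad \partial s'+s'\partial=1-\rho^{\otimes d}.$$
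The Eilenberg–Zilber theorem [16] gives natural chain maps $\alpha$ from simplicial to cellular chains and $\nabla$ in the other direction, and a natural homotopy $\Theta$ with $\partial\Theta+\Theta\partial=1-\nabla\alpha$. All three are given by fixed formulas and preserve closed product cells. Put $h=\Theta+\nabla s'\alpha$. It preserves the chains of $K_M$ and of $W_S$, and
$$\partial h+h\partial=1-\nabla\rho^{\otimes d}\alpha .$$
The last term has its image in $K_M$. Each entry of $h$ is found by boundedly many comparisons of endpoints. This proves the lemma.

We use the following tower. Its first two unknowns are integer cochains of degrees $k$ and $2k-1$, with
$$\delta c_1=0,\qquad \delta c_2=c_1\cup c_1.\tag{2}$$
Let $q$ be a maximal prime power in $m$, say a power of $p$. The homotopy groups of $S_q$ are finite $p$-groups [20]. Its Postnikov tower through dimension $\dim Y$ can therefore be built from $K(\mathbb Z/q,k)$ by stages with coefficients $\mathbb F_p$. We append these stages for every such $q$, taking $c_1$ modulo $q$ as the first unknown. By Mahler's theorem each of the new $\kappa_j$ is, modulo $p$, an integer-valued polynomial in the earlier unknowns.

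Given an instance $F$, label each grid point by $\pm e_i$ according to a coordinate of $F$ of largest absolute value. Choose $M$, a multiple of the instance's own $M$ and of polynomial length, so large that a simplex of $K_M$ with opposite labels lies in a piece of linearity containing a zero. After a preliminary dilation no unit cube of $S$ has opposite labels, and the labelling of $K_1(S)$ is homotopic to $\iota$.

The finite sequences of labels with no opposite pair form a simplicial set homotopy equivalent to $S$. Fix a solution of our tower on it, with $c_1$ representing $u$. One exists because $u^2=0$ and $S$ maps into every $S_q$. Pull this solution back by the labelling, and use the value zero on simplices with opposite labels. We obtain bounded efficient cochains $c_j^0$ on $W$. On $K_M\cup W_S$ they satisfy the equations except at simplices which yield answers.

Now regard a cochain of degree $i$ as an element of $R(W_i)$, where $W_i$ is the set of $i$-simplices. The matrix $\delta$ has boundedly many nonzero entries in each row and column. By rules 1 and 2, the identity $\delta h^*+h^*\delta=1$ therefore holds for such cochains when they vanish on $K_M\cup W_S$.

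We construct inductively cochains $c_j$ which agree with $c_j^0$ on $K_M\cup W_S$ and satisfy the equations on all of $W$. Put
$$e=\kappa_j(c_1,\dots,c_{j-1})-\delta c_j^0,$$
and work modulo $p$ if the stage has coefficients $\mathbb F_p$. By rule 3, $e$ vanishes on $K_M\cup W_S$.

Moreover $\delta e=0$. For the stages (2) this follows from the Leibniz rule. For a stage modulo $p$, apply any homomorphism to $\mathbb Z_p$ from the ring containing $\delta e$. The values of the earlier unknowns on the faces of a simplex then become an ordinary solution on a standard simplex, where $\delta\kappa_j$ vanishes. Lemma 4.4 gives $\delta e=0$ modulo $p$. In either case $c_j=c_j^0+h^*e$ satisfies the next equation.

Restrict these cochains to the finitely many simplices of $K_1$. Since $R$ has no torsion, $H^*(Y;R)=H^*(Y)\otimes R$, and the class of $c_1$ is $\sum x_iz_i$ with $x_i\in R$. On $S$ the cochain has not been changed, so $\Lambda(x)=1$. Equation (2) gives $Q_j(x)=0$.

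Finally let $q$ be a maximal prime power in $m$, and $\chi:R\to\mathbb Z_p$ a homomorphism for the corresponding prime. It turns our cochains into an ordinary map from $Y$ to the Postnikov tower of $S_q$, which lifts to $S_q$ for reasons of dimension. Thus $\chi(x)$ is $q$-admissible. By Lemma 4.4, $x-\tau(x)$ is divisible by each such $q$, and hence by $m$.

We have solved $E_m$ in $R$, so $\mathrm{Zero}(Y,S,\iota)$ reduces to $\mathrm{Count}(E_m)$.

## 6. From Counts to Equations

Now let $\Pi$ be any search problem for which $E_m$ has a solution in $R$. We shall construct an effective extension of $\iota$. There are two difficulties. The counts are exponentially large, while a map must be described by cochains with bounded values. And the finite homotopy groups of $S$ impose conditions on the residues of the counts, which we cannot compute.

We first need a tower for the sphere itself. When $n$ is even, $c_2$ and everything concerning it are to be omitted throughout this section.

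**6.1. [Lemma]** There are a tower $T$, a finite set $\mathcal P$ of primes, an integer $a$, and a map $S\to T$ inducing isomorphisms of homotopy groups through dimension $\dim Y+1$, with the following properties. The first equations of $T$ are (2). Every later unknown has degree greater than $k$ and coefficients $\mathbb F_p$ for some $p\in\mathcal P$. Its equation involves only earlier unknowns belonging to the same prime, and the residues of $c_1,c_2$ modulo $p^a$.

Let $T^0$ be the tower (2). By Serre's theorem [20], the map $S\to T^0$ given by $u$ is a rational equivalence. It is bijective on $\pi_k$ and surjective on $\pi_{k+1}$, by the Hopf map when $k=2$. Its homotopy fiber is thus $k$-connected with finite homotopy groups. Its Moore–Postnikov tower can be refined to principal stages with fibers $K(\mathbb F_p,j)$, $j>k$.

Suppose that the part $T'$ already built has the required form. For a large power $q$ of $p$, let $T'(q)$ be obtained by reducing $c_1,c_2$ modulo $q$ and discarding the unknowns belonging to other primes. We claim that
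$$\varinjlim_q H^*(T'(q);\mathbb F_p)\cong H^*(T';\mathbb F_p).$$
For $K(\mathbb Z,j)$ and its reductions $K(\mathbb Z/q,j)$ this is part of the Cartan–Serre computation [5]. Fibers belonging to other primes have trivial cohomology modulo $p$. The claim follows, one stage at a time, by comparison of Serre spectral sequences. The next cocycle $\kappa$ may therefore be chosen as a pullback from some $T'(q)$. Induction proves the lemma.

We keep the notation $T(q)$ and $T^0(q)$ for these reductions. Since $\pi_kT(q)=\mathbb Z/q$, the map $S\to T(q)$ extends over $S_q$. Hence *every $q$-admissible class is the class of $c_1$ for some map $Y\to T(q)$.*

Let $m_0$ be $\prod_{p\in\mathcal P}p^a$ times the exponent of the torsion subgroup of $H^{2k}(Y)$, and let $m$ be a multiple of $m_0$.

To meet the first difficulty we replace large values by many parallel sheets. Divide each edge of mesh $1/M$ on the line into $L$ parts, numbered from $0$, and collapse all but part $s$. Doing so in each coordinate gives a simplicial map $r_s:K_{ML}\to K_M$. It preserves the cubes of $K_M$ and is homotopic to the identity. Since $r_s\le r_0$, the prism operator $P_s$ between these maps is defined, and on cochains
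$$\delta P_s^*+P_s^*\delta=r_0^*-r_s^*.$$
To *refine* a cochain is to pull it back by $r_0$. This preserves all the equations of a tower. We shall refine all our cochains together whenever necessary, without changing their names.

A family of uniformly bounded, efficient cochains is *sparse* if only boundedly many members are nonzero on any simplex, and these can be listed efficiently. The sum of a sparse family is bounded and efficient.

**6.2. [Lemma]** Let $\beta_s$, $0\le s<L$, be uniformly bounded, efficient cochains of positive degree on $K_M$, and suppose that the family $\delta\beta_s$ is sparse. Then
$$\beta_s'=r_s^*\beta_s+P_s^*\delta\beta_s$$
is a sparse family on $K_{ML}$, and $\delta\beta'_s=r_0^*\delta\beta_s$.

The equation follows from the prism identity. A simplex $\sigma$ is collapsed to a point by $r_s$ unless one of its $d$ coordinates crosses a part numbered $s$. The first term is thus nonzero on $\sigma$ for at most $d$ values of $s$. The second is nonzero only if $\delta\beta_s$ is nonzero somewhere on the smallest cube of $K_M$ containing $\sigma$. This proves the lemma.

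For a cocycle $\zeta$ on $K_1$, write $\zeta[s]$ for its pullback by $r_s:K_M\to K_1$. We call it the *sheet* of $\zeta$ at position $s$. A refined sheet is again a sheet.

**6.3. [Lemma]** Let $\zeta$ be an integer cocycle of degree at least two on $K_1$. Suppose the points $v$ of a null count are efficiently assigned positions $s(v)$, with boundedly many, efficiently listed, at each position. After refinement there is a bounded efficient cochain $\gamma$ such that
$$\delta\gamma=\sum_v\varepsilon(v)\,\zeta[s(v)]$$
except on simplices which yield answers. The same holds with $S$ in place of $Y$.

Split the vertices of the graph so that it consists of paths and loops. Refine, and give each auxiliary vertex a position of its own. For an edge $e$ from $v$ to $v'$, put $\beta_e=P^*_{s(v')}\zeta-P^*_{s(v)}\zeta$. The coboundaries $\delta\beta_e=\zeta[s(v)]-\zeta[s(v')]$ form a sparse family. Apply Lemma 6.2 and add. The coboundary of the sum is the required expression with the excess of $v$ in place of $\varepsilon(v)$. A simplex on which the two differ identifies a vertex which yields an answer, and the lemma follows.

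To meet the second difficulty we make one construction which works for all values of the counts. Encode the signed sets of the given solution $(x,y)$ by bits $b_1,\dots,b_{B-1}$. Each bit has a *type*, consisting of an unknown and a sign, and tells whether a particular string occurs in that unknown with that sign. For the present we let $b$ range over all vectors of zeros and ones. Each $b$ determines integer values of $x$ and $y$, which need not satisfy any equation.

A function of $b$ with values in an abelian group has a unique expansion
$$\phi(b)=\sum_U\phi_U\,b_U,\qquad b_U=\prod_{i\in U}b_i,\qquad \phi_U=\sum_{U'\subset U}(-1)^{|U\setminus U'|}\phi(1_{U'}).$$
It has *bounded degree* if $\phi_U=0$ for all $U$ beyond a bounded size. The *type* of $U$ is the sequence of the types of its members.

Take $M=B^\mu$, and number the edges in each unit interval lexicographically by words of length $\mu$ in $0,\dots,B-1$. Let $\pi_U:K_M\to K_{(|U|+1)^\mu}$ collapse every edge whose word contains a letter outside $U\cup\{0\}$. This map too is homotopic to the identity. Let $s(U)$ be the word listing $U$ in increasing order, padded with zeros.

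**6.4. [Definition]** A *pattern* is a cochain $c(b)$ on $K_{B^\mu}$, with $\mu$ fixed, which is defined for all $B$, all assignments of types and all $b$, and which satisfies two conditions.

1. $c(1_U)$ is the pullback by $\pi_U$ of a cochain depending only on the type of $U$.
2. The value on each simplex depends only on a bounded set of bits, whose indices can be found efficiently from the simplex.

By condition 2 a pattern has bounded degree. By condition 1 its coefficients $c_U$ are pullbacks of the entries of a finite table. They form a sparse family, and $c(b)$ is bounded and efficient. Refinement, sums and cup products preserve patterns. So does the application of $\kappa_j$ to patterns which satisfy the earlier equations for all $b$.

We shall use the following theorem of Podkorytov [19, Theorem 1.2]. Let $T'$ be a connected CW complex whose homotopy groups are finite $p$-groups, and let $\phi$ be any function from the based homotopy classes $[Y,T']$ to $\mathbb F_p$. Then there is an $r$ such that $\sum n_i\phi(f_i)=0$ whenever the formal sum $\sum n_i\,(f_i(y_1),\dots,f_i(y_r))$ vanishes for all $y_1,\dots,y_r\in Y$. Our targets are simply connected, so base points may be ignored.

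**6.5. [Lemma]** (a) Let $\phi(b)$ be a cohomology class of $Y$ in a positive dimension. If $\phi$ has bounded degree and $\phi(1_U)$ depends only on the type of $U$, then $\phi$ is represented by a pattern.

(b) If a pattern $w(b)$ of cochain degree at least two is a coboundary for every $b$, then after refinement it is the coboundary of a pattern.

(c) Suppose that patterns define, for every $b$, a map $f_b$ from $Y$ into a simply connected tower $T'$ whose homotopy groups are finite $p$-groups. If $\phi$ is any function from $[Y,T']$ to a finite abelian $p$-group, then $\phi(f_b)$ has bounded degree, and $\phi(f_{1_U})$ depends only on the type of $U$.

For (a), represent $\phi_U$ by a cocycle $\zeta_U$ on $K_1$ which depends only on the type, and is zero for large $U$. Then take $\sum b_U\,\zeta_U[s(U)]$.

For (b), each $w_U$ is a coboundary. So is its entry in the table, since $\pi_U$ is a homotopy equivalence. Choose a primitive for each entry and pull it back to a cochain $\beta_U$. Apply Lemma 6.2, with $L$ a power of $B$ and with $s(U)$ as the number of $\beta_U$. Then $\sum b_U\beta'_U$ is a primitive of the refined $w$. It satisfies condition 2 by sparseness. It satisfies condition 1 because $r_0$, $r_{s(U')}$ and the prism between them commute with $\pi_U$ for $U'\subset U$.

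For (c), the statement about types holds because $\pi_U$ is homotopic to the identity. The values of $f_b$ at any $r$ points depend on boundedly many bits. For large $U$ the alternating sum of these values over $U'\subset U$ therefore vanishes. By Podkorytov's theorem the indicator of each of the finitely many homotopy classes is, modulo $p$, an integer polynomial in $b$ of bounded degree. The $p^j$-th power of this polynomial is the indicator modulo $p^j$. Since $\phi$ is a combination of indicators, the lemma is proved.

We now construct the map in four steps.

*Step 1. The integer unknowns.* Put $\bar x=\tau(x)+my$ and $\xi(b)=\sum\bar x_iz_i$. For every $b$ the vector $\bar x$ is admissible for each maximal prime power in $m$. Thus $\xi(b)^2$ is divisible by $m$. Since $m$ kills the torsion,
$$\xi(b)^2=m\sum_jQ_j'(b)\,\eta_j,$$
where $Q_j'=Q_j(\bar x)/m$ is an integer-valued polynomial in $x$ and $y$.

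Represent $u$, $z_i$ and $\eta_j$ by cocycles on the unit grid, with each $z_i|_S$ a multiple of $u$. As in Lemma 6.5(a), put
$$c_1=\sum_{i,U}\bar x_{i,U}\,b_U\,z_i[s(U)],\qquad \omega=\sum_{j,U}Q'_{j,U}\,b_U\,\eta_j[s(U)].$$
Lemma 6.5(b) provides a pattern $c_2$ with
$$\delta c_2=c_1\cup c_1-m\,\omega.\tag{3}$$

*Step 2. The finite unknowns.* Let $p\in\mathcal P$, and let $q$ be the power of $p$ in $m$. Call a map from $Y$ to a stage of $T(p^a)$ *liftable* if it lifts to the whole of $T(p^a)$. This depends only on its homotopy class. By (3), the pair $(c_1,c_2)$ defines a map to $T^0(p^a)$ for each $b$. We first make these maps liftable.

As $\bar x$ is $q$-admissible, $c_1$ modulo $q$ is part of a solution $(c_1,c_2',\dots)$ of $T(q)$. The difference $c_2'-c_2$ is a cocycle modulo $q$. The integral Bockstein of its reduction modulo $p^a$ is $q/p^a$ times its own. This is zero, since $q/p^a$ kills the $p$-torsion of $H^{2k}(Y)$. The reduction therefore comes from an integer class.

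Thus, for each $b$, adding some element of $H^{2k-1}(Y)/p^a$ to $c_2$ makes the map liftable. Choose this element as a function of the homotopy class of the map. By Lemma 6.5(c) it has bounded degree in $b$. Lift its coefficients to integer classes which depend only on type and are divisible by the $a$-th powers of the other primes in $\mathcal P$. Represent the result by Lemma 6.5(a) and add it to $c_2$. After this has been done for every $p$, equation (3) still holds and all the maps are liftable.

We now ascend $T(p^a)$ for each $p$. If the maps constructed so far are liftable, the next $\kappa_j$ is a coboundary for every $b$, and Lemma 6.5(b) gives a pattern $c_j$ solving the next equation. Any two solutions differ by a cocycle. The new map can therefore be made liftable by adding a class modulo $p$, chosen as a function of its homotopy class. By Lemma 6.5(c) and (a), this correction is represented by a pattern.

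In the end we have patterns which satisfy (3), and all the other equations of $T$, for every $b$.

*Step 3. Use of the equations $E_m$.* Now give the bits their actual values. For an integer-valued polynomial $P$, the count $\sum_UP_Ub_U$ equals $P(x,y)$ in $R$. For a monomial this is seen by grouping tuples according to their sets of members, and the general case follows from Lemma 4.3.

In $R$ we have $\bar x=x$. Hence $\Lambda(\bar x)-1=0$ and $mQ_j'=0$, and Lemma 4.3 gives $Q'_j=0$. The corresponding counts are null.

By Lemma 6.3, $\omega=\delta\gamma$ except on simplices which yield answers. Replace $c_2$ by $c_2+m\gamma$. This turns (3) into (2), with the same exceptions. It does not affect the later equations, because each $p^a$ divides $m$.

On $S$ the cochain $c_1-u[0]$ is a sum of sheets of $u$ whose count is $\Lambda(\bar x)-1$. Lemma 6.3 gives $c_1-u[0]=\delta\gamma'$ on $S$, again apart from simplices which yield answers. Attach a collar $S\times[0,1]$ along $S\times0$, with the product triangulation. Extend $c_1$ over it by projection, subtract the coboundary of $\gamma'$ placed on $S\times1$, and overwrite the values on $S\times1$ by those of $u[0]$. Extend the other unknowns by zero. Their equations have degree at least $k+2$ and impose nothing on the collar.

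*Step 4. Return to the sphere.* We now have bounded efficient cochains on $Y\cup(S\times[0,1])$. The simplices on which all the equations hold form a subcomplex, and every other simplex yields an answer. Because the values are bounded, this subcomplex is mapped into a fixed finite subcomplex $T^{\mathrm f}$ of $T$, of dimension at most $\dim Y+1$.

By Lemma 6.1 the inclusion of $T^{\mathrm f}$ lifts, up to homotopy, to the sphere. We obtain a fixed map $\psi:|T^{\mathrm f}|\to\mathbb R^n\setminus\{0\}$, which we may take to be rational and piecewise linear on each simplex. Compose with $\psi$. Extend over the remaining simplices in order of dimension, by coning to the value zero at the barycenter. The resulting map is effective.

On $S\times1$ it is $r_0$ followed by a fixed map homotopic to $\iota$. Deform $r_0$ linearly to the identity within each cube, apply the fixed homotopy, and absorb the collars as in Section 3. This gives an effective extension of $\iota$.

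Taking $\Pi=\mathrm{Count}(E_m)$, we obtain the second reduction of Theorem 3.2. We have not assumed that every instance of $\Pi$ has an answer. An integer solution of $E_m$ gives an instance with none, and hence an extension of $\iota$ with no zero. Conversely, a retraction of $Y$ onto $S$ pulls $u$ back to an integer solution of $E_m$. The proof of Theorem 3.2 is complete.

## 7. Applications of the Main Theorem

Questions about algorithms for a boundary condition have now become questions about $E_m$. We first settle the corresponding questions for an arbitrary Diophantine system.

**7.1. [Lemma]** Let $E$ have no integer solution. If it has no solution in $\mathbb Z_p$, then $\mathrm{Count}(E)$ is in PPA-$p$. If it has no complex solution, then $\mathrm{Count}(E)$ is PPAD-complete. In either case, if such a solution does exist, there is no black-box reduction of $\mathrm{Count}(E)$ to the class in question.

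The ring $R$ of $\mathrm{Count}(E)$ contains a solution of $E$. If $\mathbb Z_p$ contains none, there is no homomorphism $R\to\mathbb Z_p$, and $p$ is a unit by Lemma 4.4. If there is no complex solution, Hilbert's Nullstellensatz shows that a nonzero integer vanishes in $R$, and $R=0$ by Lemma 4.3. Hardness for PPAD holds because every system is solvable in the zero ring.

For the lower bound, consider $H+p^\ell$ pigeons and $H=(p+2)^\ell$ holes. Each pigeon names a hole and each hole names a pigeon, and the problem is to find a choice which is not reciprocated. Beame and Riis [3] prove that, when $H\ge((p+2)^\ell-p^\ell)/2$, every Nullstellensatz refutation over $\mathbb F_p$ of the existence of a bijection between these sets has degree at least $2^\ell-1$.

A black-box reduction to PPA-$p$ would give a refutation of degree polynomial in $\ell$, by the standard translation of [2]. One follows each decision tree along the responses which form a partial matching, and writes its value as a polynomial in the matching variables. No such branch displays an answer, so excess and sign agree at every vertex. Summing over the vertices gives $1=0$ modulo $p$. The pigeon problem therefore has no such reduction.

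Suppose that $E$ has a solution in $\mathbb Z_p$. Choose integers $0\le x_i<p^\ell$ with $P_j(x)=p^\ell t_j$. For the $j$-th graph take $|t_j|$ copies of the reciprocated pairs, directed from pigeon to hole if $t_j>0$ and in the reverse way otherwise. If every choice were reciprocated, the excesses would total $P_j(x)$. A fixed set of further edges, pairing off the pigeons, the holes and the points of $P_j(x)$, then makes excess and sign agree except at unreciprocated choices. This is a black-box reduction of the pigeon problem to $\mathrm{Count}(E)$, and the assertion for PPA-$p$ follows.

Finally, a system with a complex solution has one in a number field, and hence one in $\mathbb Z_p$ for infinitely many $p$. Since PPAD reduces to every PPA-$p$, the lemma is proved.

**7.2. [Theorem]** Let $(X,A,g)$ be a fixed forcing boundary condition with $n\ge3$.

(a) If no class $\xi\in H^{n-1}(Y;\mathbb C)$ satisfies $\xi|_S=u$ and $\xi^2=0$, then $\mathrm{Zero}(X,A,g)$ is PPAD-complete. Otherwise it has no black-box reduction to PPAD.

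(b) If, for some power $q$ of the prime $p$, the map $g/|g|$ has no extension $X\to S_q$, then $\mathrm{Zero}(X,A,g)$ is in PPA-$p$. Otherwise it has no black-box reduction to PPA-$p$.

Over $\mathbb C$ the last equation of $E_m$ merely defines $y$, so (a) follows from Theorem 3.2 and Lemma 7.1.

For (b), note that when $q$ divides $q'$ the identity of $S$ extends to a map $S_{q'}\to S_q$. Suppose that there is no extension into $S_q$, and take $m$ divisible by $q$, with $p$-part $q'$. A solution of $E_m$ in $\mathbb Z_p$ would give a map $Y\to S_{q'}$ of degree one modulo $q'$ on $S$. Its restriction to $S$ would be homotopic to the inclusion, and we would obtain the forbidden extension.

Conversely, suppose that extensions $f$ exist for all powers $q$ of $p$. The classes $f^*u_q$ form an inverse system of nonempty finite sets. An element of its limit lies in $H^k(Y)\otimes\mathbb Z_p$, restricts to $u$, has square zero, and is admissible. It therefore solves $E_m$ in $\mathbb Z_p$. Lemma 7.1 completes the proof.

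Our last theorem shows that every counting problem arises, and that one more dimension than equations is enough.

**7.3. [Theorem]** For every Diophantine system $E$ with no integer solution, $\mathrm{Count}(E)$ is equivalent to $\mathrm{Zero}(X,A,g)$ for a forcing boundary condition with $n=3$ and $\dim X=4$. Consequently every fixed forcing boundary condition with $n\ge3$ gives a problem equivalent to one of this kind.

Introduce unknowns for products so that $E$ becomes quadratic, homogenize with an unknown $x_0$, and double the equations. By Lemma 4.3 this does not affect solvability in any ring $R$. The system now reads $x_0=1$, $Q_j(x)=0$, where each $Q_j$ has a symmetric integer matrix.

As in [4], take a wedge of two-spheres, one for each unknown, and attach a four-cell for each $Q_j$. The attaching map is the sum of Hopf maps and Whitehead products prescribed by the matrix. Let $X$ be a four-dimensional cubical model of this complex, let $A$ be the sphere belonging to $x_0$, and let $g$ have degree one. The linear and quadratic equations of $E_m$ are then the given ones.

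It remains to see that the last equation of $E_m$ is redundant. Let $x$ be a $p$-adic solution of the others, and approximate it by an integer vector $x'$. Map the spheres to $S$ with degrees $x_i'$. The $j$-th attaching map becomes $Q_j(x')$ times the Hopf map. If the approximation is close, this vanishes in the finite $p$-group $\pi_3(S_q)$. Hence $x$ is $q$-admissible. By Lemma 4.4, $E$ and $E_m$ are solvable in the same rings $R$, and likewise in $\mathbb Z$. Lemma 4.2 and Theorem 3.2 finish the proof.

### Example I

Form the connected sum of $s+1$ equally oriented complex projective planes, and remove an open tubular neighborhood of a projective line in the first summand. What remains is a four-manifold $X_s$ bounded by a three-sphere, and $X_0$ is a ball. Prescribe the Hopf map on the boundary, as the projection onto the line. We have three equations on a manifold of dimension four. For a regular value the solutions form loops, and no path leads to them from the boundary.

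Here $Y$ is the connected sum itself. By the preceding proof, finding a solution is equivalent to
$$\mathrm{Count}\,(1+x_1^2+\dots+x_s^2=0).$$
Now $-1$ is a square in $\mathbb Z_p$ exactly when $p\equiv1\pmod4$, and it is a sum of two squares for every odd $p$. In $\mathbb Z_2$ it is not a sum of three squares, as one sees modulo 8. It is a sum of four, since $-7$ is a square. Lemma 7.1 gives the following table, in which the exclusions refer to black-box reductions.

| $s$ | Finding a solution on $X_s$ |
|---|---|
| $0$ | PPAD-complete |
| $1$ | in PPA-$p$ exactly when $p\not\equiv1\pmod 4$ |
| $2,\ 3$ | in PPA-$p$ exactly when $p=2$ |
| $\ge4$ | in no PPA-$p$ |

### Example II

Let $X$ be a cube of dimension $j+1>n\ge3$, let $A$ be its boundary, and let $g$ represent a nonzero element $\alpha$ of $\pi_j(S)$. Then $Y$ is $S$ with one cell attached, and the linear equation is $x=1$. If $\alpha$ has infinite order its Hopf invariant is nonzero [20]. The quadratic equation then fails, and the problem is PPAD-complete.

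If $\alpha$ has finite order the quadratic equation is vacuous. By Lemma 4.4, $E_m$ is solvable in a ring $R$ exactly when each prime $p$ for which $\alpha$ survives in $S_q$ is a unit, $q$ being the power of $p$ in $m$. Such a prime must divide the order of $\alpha$.

Conversely, the five lemma, applied along the tower of Lemma 6.1, gives $\pi_j(S)\otimes\mathbb Z_p\cong\varprojlim_q\pi_jT(q)$. If $p$ divides the order, $\alpha$ therefore survives in $T(q)$, and hence in $S_q$, for large $q$. Taking $m$ sufficiently divisible and applying Lemma 4.2, we find that the problem is complete for
$$\bigcap_{p\,\mid\,\mathrm{ord}\,\alpha}\text{PPA-}p .$$

In the setting of Eaves and Scarf, with $n+1$ variables and $n$ equations, the relevant group is $\pi_n(S^{n-1})$. It is infinite cyclic for $n=3$ and has order two for $n\ge4$. Finding a point on a loop which is forced by the boundary values on a cube is thus PPAD-complete for three equations, and PPA-complete for any fixed larger number.
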